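# Repaying Regret: The Critical Noise Level of Rotting Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stationary Multi-Armed Bandit, regret can only accumulate. In Rotting Bandits, where an arm's mean reward decays with its number of pulls, regret can also be repaid. Levine, Crammer and Mannor (2017) showed that it can tend to zero when the decay curves vanish and belong to a known, well separated set. We ask when this is possible. For every finite or countable set of vanishing curves we give a formula for a critical noise level. Below it, an explicit horizon-free policy drives the regret to zero, in expectation and almost surely. Above it, under Gaussian noise, no policy has vanishing expected regret, even if it knows the horizon. The critical level does not depend on the number of arms. It is determined by triples of curves, and pairs do not suffice. For the power laws $n^{-\theta}$ it takes only the values $0$, $1/2$ and $\infty$.

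## 1 Introduction

The Multi-Armed Bandit (MAB) framework measures the cost of learning by the regret. When the reward distributions are stationary, this cost is permanent, since nothing the agent does later makes up for a pull of an inferior arm.

The Rotting Bandits (RB) problem of Levine et al. (2017) behaves differently. The mean reward of an arm decreases with its use, and the total mean reward depends only on how often each arm was pulled. If all means decay to zero, the optimal policy eventually makes every pull that the agent has made. A mistake is then just a pull made too early. Levine et al. used this to prove that their algorithm CTO$_{\rm SIM}$ has regret $o(1)$, provided the possible decay curves can be told apart quickly from their partial sums. To our knowledge, this is the only guarantee of its kind, and no converse is known.

We ask: *for which sets of decay curves, and at which noise levels, can the regret be repaid in full?* A natural guess is that the curves must be identifiable from the rewards. The guess fails in both directions.

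- The curves $n^{-2}$ and $n^{-3}$ can never be told apart reliably under Gaussian noise. Yet the regret can vanish at every noise level.
- The curves $n^{-1/2}$ and $n^{-1}$ can be told apart at every noise level $\sigma$. Yet the regret can vanish for $\sigma<1/2$ and cannot for $\sigma>1/2$.

Our contributions are:

- A formula for the critical noise level $\sigma^*(\Theta)$ of any countable set $\Theta$ of vanishing curves. It requires no smoothness, convexity or separation.
- An algorithm whose regret vanishes whenever $\sigma<\sigma^*(\Theta)$, and a matching impossibility result.
- A reduction showing that, for any number of arms, only two obstructions exist: one unknown arm facing known arms, and two arms whose curves may have been swapped.

Section 2 sets up the model, Section 3 states the main theorem, and Section 4 gives the algorithm. Section 5 computes the critical level in examples. Sections 6 and 7 cover related work and open questions. Proofs are in the appendices.

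## 2 Model and Preliminaries

We work in the asymptotically vanishing (AV) parametric case of the RB problem.

**Assumption 2.1 (Vanishing Curves).** $\Theta$ is a known finite or countable set of functions $f:\{1,2,\dots\}\to(0,\infty)$, each non-increasing and tending to $0$.

There are $K\ge2$ arms, and an *instance* is a tuple $\mu=(\mu_1,\dots,\mu_K)\in\Theta^K$. The $n$-th pull of arm $i$ yields $\mu_i(n)$ plus noise. The noise variables are independent, centered and $\sigma^2$-sub-Gaussian, with $\sigma>0$. A policy chooses each arm from past observations, possibly at random.

Let $N_i(T)$ be the number of pulls of arm $i$ in the first $T$ steps. Define
$$
\mathrm{Reg}(T)=\max_{n_1+\dots+n_K=T}\sum_{i}\sum_{h\le n_i}\mu_i(h)-\sum_i\sum_{h\le N_i(T)}\mu_i(h).
$$
The expected regret of a policy $\pi$ is $\mathcal R(T;\pi,\mu)=\mathbb E[\mathrm{Reg}(T)]$.

### 2.1 Exchange Gains

Suppose an arm with curve $g$ was pulled $a$ times and an arm with curve $f$ was pulled $b$ times. The most that can be gained by moving pulls from the first arm to the second is
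$$
G(g,a;f,b)=\sum_{h=1}^{a}\big(f(b+h)-g(a+1-h)\big)^+ .
$$

**Lemma 2.1.** With $N_i=N_i(T)$,
$$
\max_{i\ne j}G(\mu_i,N_i;\mu_j,N_j)\;\le\;\mathrm{Reg}(T)\;\le\;\sum_{i\ne j}G(\mu_i,N_i;\mu_j,N_j).
$$

**Proof:** Appendix B.

## 3 The Critical Noise Level

After $n$ pulls of an arm, the evidence separating two curves $f$ and $g$ is measured by
$$
D_{f,g}(n)=\Big(\sum_{h\le n}\big(f(h)-g(h)\big)^2\Big)^{1/2}.
$$
We compare this evidence with the reward that is at stake.

**Definition 3.1.** For $f,g,c\in\Theta$, not necessarily distinct, the *stakes* are
$$
\mathrm{ov}(n,m)=G(g,n;c,m),\qquad \mathrm{un}(n,m)=G(c,m;f,n),\qquad \mathrm{sw}(n)=G(g,n;f,n).
$$

The first two concern an arm with $n$ pulls that competes with an arm of known curve $c$ and $m$ pulls. If the first arm follows $g$, then it has been overpulled, at cost $\mathrm{ov}$. If it follows $f$, then it has been underpulled, at cost $\mathrm{un}$. The third stake concerns two arms with $n$ pulls each, which follow $f$ and $g$ in an unknown order.

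**Definition 3.2.** For $a>\varepsilon>0$ let $\rho_\varepsilon(a)=\sqrt{2\ln(a/\varepsilon)}$. Set
$$
\sigma_\varepsilon(n;f,g,c)=\min\left\{\inf_{m\ge1}\frac{D_{f,g}(n)}{\rho_\varepsilon(\mathrm{ov}(n,m))+\rho_\varepsilon(\mathrm{un}(n,m))},\;\;\frac{D_{f,g}(n)}{\sqrt2\,\rho_\varepsilon(\mathrm{sw}(n))}\right\},\tag{1}
$$
where a fraction equals $\infty$ if one of its stakes is at most $\varepsilon$. The *critical noise level* is
$$
\sigma^*(\Theta)=\inf_{f,g,c\in\Theta}\ \inf_{\varepsilon>0}\ \liminf_{n\to\infty}\ \sigma_\varepsilon(n;f,g,c)\ \in[0,\infty].
$$

**Theorem 3.1.** Let Assumption 2.1 hold, and let $K\ge2$ be arbitrary.

(i) If $\sigma<\sigma^*(\Theta)$, there is a policy that does not use the horizon and satisfies, for every $\mu\in\Theta^K$,
$$
\lim_{T\to\infty}\mathbb E\Big[\sup_{t\ge T}\mathrm{Reg}(t)\Big]=0 .
$$
In particular, its regret tends to zero in expectation and almost surely.

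(ii) If $\sigma>\sigma^*(\Theta)$ and the noise is $\mathcal N(0,\sigma^2)$, there are two instances $\mu,\mu'\in\Theta^K$ such that
$$
\limsup_{T\to\infty}\ \inf_\pi\ \max\big\{\mathcal R(T;\pi,\mu),\,\mathcal R(T;\pi,\mu')\big\}>0 .
$$

**Proof:** Part (i) is in Appendix C and part (ii) is in Appendix D.

The policy in (ii) may depend on $T$. Thus neither the number of arms nor knowledge of the horizon moves the threshold. Also, $\sigma^*(\Theta)$ is the infimum of $\sigma^*(\Theta')$ over the subsets $\Theta'$ with at most three curves.

## 4 Least Weighted Debt

**Finite sets.** CTO$_{\rm SIM}$ selects one curve for each arm and then acts greedily. The Least Weighted Debt (LWD) algorithm instead weighs the fit of each instance against the loss it would imply.

For a vector of counts $\mathbf n=(n_1,\dots,n_K)$, the *debt* of arm $i$ under an instance $\nu$ is
$$
d_i(\mathbf n;\nu)=\max_{j\ne i}G(\nu_i,n_i;\nu_j,n_j).
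$$
Let $\nu[\mathbf n]=(\nu_i(h))_{i\le K,\,h\le n_i}$ be the vector of means of these pulls. Given a reward vector $r$ with the same coordinates, the *score* of arm $i$ is
$$
B_i^\tau(\mathbf n,r)=\max_{\nu\in\Theta^K}\ d_i(\mathbf n;\nu)\exp\Big(-\frac{\|r-\nu[\mathbf n]\|^2}{2\tau^2}\Big).
$$
The exponential factorizes over arms, so computing all scores takes $O(K^2|\Theta|^2)$ evaluations of $G$.

> **Algorithm 1: LWD**
>
> **Input:** $K$, a finite set $\Theta$, and $\tau\in(\sigma,\sigma^*(\Theta))$
>
> **Initialize:** $\mathbf n\leftarrow0$, and $r$ empty
>
> **for** $t=1,2,\dots$ **do**
>
> - **Balance:** pull an arm $i$ minimizing $B_i^\tau(\mathbf n,r)$, breaking ties in favor of fewer pulls
> - **Update:** append the reward to $r$, and set $n_i\leftarrow n_i+1$

The analysis uses three lemmas, all for finite $\Theta$. The first says that no arm is starved.

**Lemma 4.1.** For every $b$ there is $L$ such that, whatever the rewards, LWD does not select an arm with more than $L$ pulls while some arm has at most $b$ pulls.

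**Proof:** Appendix C.1.

The second bounds the true debt of the selected arm by the deterministic quantity
$$
W_s(\mathbf n)=\sup_r\ \min_i B_i^s(\mathbf n,r).
$$

**Lemma 4.2.** Let $\sigma<\tau<s$, and run any policy on $\mu\in\Theta^K$. There is a random variable $Z\ge0$, with $\mathbb E Z\le C(K,|\Theta|,\sigma,\tau,s)<\infty$, such that the following holds almost surely. At every step, every arm $i$ minimizing $B_i^\tau(\mathbf n,r)$ satisfies $d_i(\mathbf n;\mu)\le Z\,W_s(\mathbf n)$.

**Proof:** Appendix C.2.

If $W_s(\mathbf n)$ is large, then for some data every arm may plausibly owe pulls to another. This produces a cycle of debts, which can pass through all $K$ arms and involve $2K$ curves. The third lemma is the core of the argument. It reduces every such cycle to one of the two obstructions in (1), with no loss in the noise level.

**Lemma 4.3.** If $0<s<\sigma^*(\Theta)$, then $W_s(\mathbf n)\to0$ as $\min_in_i\to\infty$.

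**Proof:** Appendix C.3.

**Countable sets.** We run LWD on a slowly growing finite subset of $\Theta$, keeping all past rewards. Pulls made before the true curves enter the subset are repaid later. Appendix C.4 gives the schedule.

## 5 Examples

We begin with a simple sufficient condition.

**Corollary 5.1.** Suppose each $f\in\Theta$ is $O(n^{-a})$ for some $a>0$, and $D_{f,g}(n)^2/\ln n\to\infty$ whenever $f\ne g$. Then $\sigma^*(\Theta)=\infty$.

**Proof:** Appendix E.1.

Levine et al. treat the curves $n^{-\theta}$ for finitely many exponents in $[0.01,0.49]$. Our formula covers every countable set of positive exponents.

**Corollary 5.2 (Power Laws).** Let $\Theta=\{n^{-\theta}:\theta\in E\}$, where $E\subset(0,\infty)$ is finite or countable. Let $E'$ be $E$ without its largest element, if it has one. Then
$$
\sigma^*(\Theta)=\begin{cases}0&\text{if }E'\cap(\tfrac12,1]\ne\emptyset,\\ \tfrac12&\text{if }E'\cap[\tfrac12,1]=\{\tfrac12\},\\ \infty&\text{if }E'\cap[\tfrac12,1]=\emptyset.\end{cases}
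$$

**Proof:** Appendix E.2.

The difficulty is therefore not monotone in the speed of decay. Slow curves can be learned, and fast curves leave too little reward to matter. Only the range in between is hard.

The last example shows that neither term in (1) can be dropped, and that three curves are needed.

**Example 5.1 (Staircases).** Let $g(n)=2^{-k}$ for the least $k\ge1$ with $n\le8^k$. Let $f(n)=2^{-k}$ for the least $k\ge1$ with $n\le8^k+4^{k+1}$, and let $c=\frac34g$. Then
$$
\sigma^*(\{f,c\})=\sigma^*(\{g,c\})=\infty,\qquad \sigma^*(\{f,g\})=\frac1{2\sqrt{\ln2}},\qquad \sigma^*(\{f,g,c\})=\frac1{2\sqrt{2\ln2}} .
$$
The value for $\{f,g\}$ comes from the second term in (1), and the value for $\{f,g,c\}$ comes from the first. So adding an easily recognized curve can lower the critical level. The computation is in Appendix E.3.

## 6 Related Work

**Parametric Rotting Bandits.** The closest result is Theorem 4.1 of Levine et al. (2017), from which we take the model and the observation that regret can vanish. Our tie-breaking rule and Lemma 4.1 follow their balancing argument. Their assumption requires, among other things, that $n\sigma^2/\big(\sum_{h\le n}(f(h)-g(h))\big)^2\to0$ uniformly over pairs of distinct curves. This fails for the exponent sets $\{\frac12,1\}$, $\{2,3\}$ and $\mathbb Q\cap(0,\frac12)$, and in Example 5.1. All four have a positive critical level. Bouneffouf and Féraud (2016) study curves known up to a scale factor.

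**Non-Parametric Rotting Bandits.** Heidari et al. (2016) treat noiseless rewards. Seznec et al. (2019, 2020) obtain $\tilde O(\sqrt{KT})$ regret, and logarithmic gap-dependent bounds, without knowing the curves. These bounds do not tend to zero. Their accounting of overpulls against underpulls underlies Lemma 2.1.

**Structured Stationary MAB.** Agrawal et al. (1989) and Graves and Lai (1997) determine the optimal logarithmic regret for a known model class. Bubeck et al. (2013) and Lattimore and Munos (2014) study when regret can be bounded. That is the stationary counterpart of our question, since stationary regret never decreases.

**Techniques.** Two Gaussian reward sequences can be distinguished with vanishing error exactly when $D_{f,g}(n)\to\infty$ (Kakutani, 1948). Corollary 5.2 shows that this property is neither necessary nor sufficient for vanishing regret. Our lower bound uses classical two-point testing, and Lemma 4.2 uses the self-normalized bound of Abbasi-Yadkori et al. (2011). LWD is similar in spirit to the cost-balancing inventory policies of Levi et al. (2007), although the analysis is different.

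## 7 Discussion

In the AV case, a single number computed from triples of curves separates the noise levels at which regret can be repaid from those at which it cannot. The number compares the evidence between two curves with the logarithm of the reward at stake.

Theorem 3.1 does not decide the boundary case $\sigma=\sigma^*(\Theta)$, and it does not give the optimal rate of decay below the threshold. These questions remain open, as does the extension to uncountable $\Theta$.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
- R. Agrawal, D. Teneketzis, and V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Trans. Automatic Control*, 1989.
- D. Bouneffouf and R. Féraud. Multi-armed bandit problem with known trend. *Neurocomputing*, 2016.
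- S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
- T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control and Optimization*, 1997.
- H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
- S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 1948.
- T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. *NIPS*, 2014.
- R. Levi, M. Pál, R. Roundy, and D. Shmoys. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research*, 2007.
- N. Levine, K. Crammer, and S. Mannor. Rotting bandits. *NIPS*, 2017.
- J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko. Rotting bandits are not harder than stochastic ones. *AISTATS*, 2019.
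- J. Seznec, P. Ménard, A. Lazaric, and M. Valko. A single algorithm for both restless and rested rotting bandits. *AISTATS*, 2020.

## A Two Standard Inequalities

**Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\xi_1,\xi_2,\dots$ be adapted and conditionally $\sigma^2$-sub-Gaussian, and let $x_1,x_2,\dots\in\mathbb R^d$ be predictable. At time $t$, write $\xi=(\xi_1,\dots,\xi_t)$, and let $V$ be the matrix with rows $x_1,\dots,x_t$. For $w>0$, with probability at least $1-e^{-w}$, simultaneously for all $t$,
$$
\xi^\top V(\sigma^2I+V^\top V)^{-1}V^\top\xi\le2\sigma^2w+\sigma^2\ln\det(I+V^\top V/\sigma^2).\tag{2}
$$

**Gaussian testing.** Let $\mathbb P,\mathbb P'$ be Gaussian laws with covariance $\sigma^2I$ and means at distance $d$. Let $\mathcal E$ be an event, which may also depend on independent randomness. The Neyman–Pearson lemma gives $\mathbb P'(\mathcal E)\le\Phi\big(\Phi^{-1}(\mathbb P(\mathcal E))+d/\sigma\big)$, where $\Phi$ is the standard normal distribution function. Hence, whenever $x+y\ge d$,
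$$
\mathbb P(\mathcal E)\ge\Phi(-x/\sigma)\quad\text{or}\quad\mathbb P'(\mathcal E^c)\ge\Phi(-y/\sigma).\tag{3}
$$

## B Exchange Gains

### B.1 Proof of Lemma 2.1

The terms defining $G$ are non-increasing in $h$, so the positive terms form an initial segment. Moving that many pulls from $i$ to $j$ gains exactly $G(\mu_i,N_i;\mu_j,N_j)$. This proves the lower bound.

For the upper bound, reach an optimal allocation by moving $h_{ij}$ pulls from each overpulled arm $i$ to each underpulled arm $j$. By monotonicity, arm $j$ gains at most $\sum_i\sum_{h\le h_{ij}}\mu_j(N_j+h)$, and arm $i$ loses at least $\sum_j\sum_{h\le h_{ij}}\mu_i(N_i+1-h)$. After subtracting, the pair $(i,j)$ contributes at most $G(\mu_i,N_i;\mu_j,N_j)$. ∎

### B.2 An Integral Formula

For $\lambda>0$, let $p_f(\lambda)=\#\{h:f(h)>\lambda\}$, which is finite. The inequalities $g(a+1-h)\le\lambda<f(b+h)$ hold exactly when $h\le a-p_g(\lambda)$ and $h\le p_f(\lambda)-b$. Therefore
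$$
G(g,a;f,b)=\int_0^\infty\min\{a-p_g(\lambda),\,p_f(\lambda)-b\}^+\,d\lambda.\tag{4}
$$
We use (4) to define $G$ for real $a,b\ge0$. It is non-decreasing in $a$ and non-increasing in $b$. For integer $b$ the integrand vanishes unless $\lambda<f(b+1)$, so
$$
G(g,a+1;f,b)\le G(g,a;f,b)+f(b+1).\tag{5}
$$

## C Below the Critical Level

### C.1 Proof of Lemma 4.1

Let $\lambda_0=\min_{f\in\Theta}f(b+1)$ and $L=b+\max_{f\in\Theta}p_f(\lambda_0)$. Suppose $n_j\le b$ and $n_i>L$, and fix $\nu\in\Theta^K$. If $n_j-p_{\nu_j}(\lambda)>0$, then $\lambda\ge\nu_j(n_j)\ge\lambda_0$, and hence
$$
n_i-p_{\nu_i}(\lambda)>b\ge n_j-p_{\nu_j}(\lambda).
$$
By (4), this gives $G(\nu_j,n_j;\nu_i,n_i)=0$, and $G(\nu_j,n_j;\nu_k,n_k)\le G(\nu_i,n_i;\nu_k,n_k)$ for $k\ne i,j$. Thus $d_j(\mathbf n;\nu)\le d_i(\mathbf n;\nu)$ for all $\nu$, and so $B_j^\tau\le B_i^\tau$. Since $n_j<n_i$, arm $i$ is not selected. ∎

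### C.2 Proof of Lemma 4.2

***Step 1: a good event.*** Write $\xi=r-\mu[\mathbf n]$ and $v_\nu=\nu[\mathbf n]-\mu[\mathbf n]$. When ordered by time, the coordinates of $v_\nu$ are predictable. For every nonempty set of at most $K$ instances, apply (2) to the matrix whose columns are the corresponding $v_\nu$. All these bounds hold at all times with probability at least $1-|\Theta|^{K^2}e^{-w}$. We work on this event.

Fix a step and an arm $i$ of minimal score, and put $d=d_i(\mathbf n;\mu)$. Every arm $k$ has $B_k^\tau\ge B_i^\tau\ge d\,e^{-\|\xi\|^2/2\tau^2}$. So there is an instance $\nu^k$ such that, with $v_k=v_{\nu^k}$,
$$
d_k(\mathbf n;\nu^k)\ge d\exp\Big(\frac{\|v_k\|^2-2\langle\xi,v_k\rangle}{2\tau^2}\Big).\tag{6}
$$

***Step 2: replace the noise by a short vector.*** Call $\nu^k$ *near* if $\|v_k\|\le w$. Let the columns of $V$ be the vectors $v_\nu$ of the distinct near instances, and set
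$$
\beta=(\sigma^2I+V^\top V)^{-1}V^\top\xi,\qquad y=V\beta,\qquad Q=\|y\|^2+\sigma^2\|\beta\|^2 .
$$
If no instance is near, set $y=0$ and $Q=0$. Otherwise $Q$ equals the left side of (2). In both cases, Hadamard's inequality gives
$$
Q\le2\sigma^2w+\sigma^2K\ln(1+w^2/\sigma^2).\tag{7}
$$
We claim that for $w\ge w_0(K,\sigma,\tau,s)$ and every $k$,
$$
\frac{\|v_k\|^2-2\langle\xi,v_k\rangle}{2\tau^2}\ge\frac{\|y-v_k\|^2}{2s^2}-\frac{Q+\sigma^2}{2\tau^2}.\tag{8}
$$

Suppose $\nu^k$ is near, and let $\beta_k$ be its coordinate in $\beta$. Then $\langle\xi,v_k\rangle=\langle y,v_k\rangle+\sigma^2\beta_k$. Using $2\beta_k\le\beta_k^2+1$,
$$
\|v_k\|^2-2\langle\xi,v_k\rangle=\|y-v_k\|^2-\|y\|^2-2\sigma^2\beta_k\ge\|y-v_k\|^2-Q-\sigma^2 .
$$
This implies (8), since $\tau<s$.

Suppose instead that $\|v_k\|>w$. Then (2), for the single column $v_k$, gives
$$
\langle\xi,v_k\rangle^2\le\sigma^2(\sigma^2+\|v_k\|^2)\big(2\|v_k\|+\ln(1+\|v_k\|^2/\sigma^2)\big).
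$$
By this and (7), both $|\langle\xi,v_k\rangle|/\|v_k\|^2$ and $\|y\|/\|v_k\|$ are bounded by a deterministic quantity that tends to $0$ as $w\to\infty$. The left side of (8) is then $(1+o(1))\|v_k\|^2/2\tau^2$, and the right side is at most $(1+o(1))\|v_k\|^2/2s^2$. This proves the claim.

***Step 3: integrate the tail.*** By (6) and (8), every arm $k$ satisfies
$$
B_k^s(\mathbf n,\mu[\mathbf n]+y)\ge d\,e^{-(Q+\sigma^2)/2\tau^2}.
$$
Fix $\gamma\in(\sigma^2/\tau^2,1)$. By (7), after enlarging $w_0$, we obtain $d\le e^{\gamma w}W_s(\mathbf n)$.

Let $Z$ be the supremum of $d_i(\mathbf n;\mu)/W_s(\mathbf n)$ over all steps and all minimizing arms, with $0/0=0$. We have shown that $\mathbb P(Z>e^{\gamma w})\le|\Theta|^{K^2}e^{-w}$ for $w\ge w_0$. Since $\gamma<1$, this bounds $\mathbb EZ$. ∎

### C.3 Proof of Lemma 4.3

Fix $\varepsilon>0$ and let $\delta=4|\Theta|\varepsilon$. Choose $n_0\ge1$ such that $\sigma_\varepsilon(n;f,g,c)>s$ and $f(n+1)\le\varepsilon$ for all $n\ge n_0$ and all $f,g,c\in\Theta$. We prove that
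$$
W_s(\mathbf n)\le63\,\delta\qquad\text{whenever }\min_in_i\ge2n_0 .
$$

***Step 1: restate the hypothesis.*** Fix $f,g\in\Theta$, an integer $n\ge n_0$, and $x,y\ge0$ with $x+y\ge D_{f,g}(n)$. Put $X=e^{x^2/2s^2}$ and $Y=e^{y^2/2s^2}$. Then:

**(a)** $G(g,a;f,a)\le2\varepsilon XY$ for every real $a\in[n_0,n]$.

**(b)** For every $c\in\Theta$ and real $m\ge0$, either $G(g,n;c,m)\le2\varepsilon X$ or $G(c,m;f,n)\le2\varepsilon Y$.

For integer $a$, the second term of (1) gives
$$
\mathrm{sw}(a)\le\varepsilon e^{D_{f,g}(a)^2/4s^2}\le\varepsilon e^{(x+y)^2/4s^2}\le\varepsilon XY.
$$
For integer $m$, the inequalities $\mathrm{ov}>\varepsilon X$ and $\mathrm{un}>\varepsilon Y$ would together give $s(\rho_\varepsilon(\mathrm{ov})+\rho_\varepsilon(\mathrm{un}))>x+y\ge D_{f,g}(n)$. This contradicts the choice of $n_0$. For real $a$ and $m$, round down. By monotonicity and (5), this costs at most an additive $\varepsilon$, and $X,Y\ge1$.

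***Step 2: merge all curves into one competitor.*** List all pairs $(c,h)$, with $c\in\Theta$ and $h\ge1$, in non-increasing order of $c(h)$. Let $P_c(z)$ be the number of entries of curve $c$ among the first $z$, interpolated linearly for real $z\ge0$. Each $P_c$ is non-decreasing and $1$-Lipschitz, and $\sum_cP_c(z)=z$.

With $q(\lambda)=\sum_cp_c(\lambda)$, we have $p_c(\lambda)=P_c(q(\lambda))$. Let $\omega$ be the image under $q$ of Lebesgue measure on $(0,\infty)$, and write
$$
[\phi,\psi]=\int\min\{\phi(z),\psi(z)\}^+\,d\omega(z).
$$
Then (4) reads $G(g,a;f,b)=[a-P_g,\,P_f-b]$. For the data of Step 1, define
$$
o(z)=n-P_g(z),\qquad u(z)=P_f(z)-n,\qquad \mathrm{Ov}(m)=[o,\,z-m],\qquad \mathrm{Un}(m)=[m-z,\,u].
$$
The last two quantities are the stakes against the merged list. We claim:

**(c)** For every real $m\ge0$, either $\mathrm{Ov}(m)\le\delta X$ or $\mathrm{Un}(m)\le\delta Y$.

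Suppose both inequalities fail. We have $z-m=\sum_c(P_c(z)-P_c(m))$, and all terms of this sum have the same sign. So there are $c_1,c_2\in\Theta$ for which
$$
\phi=\min\{o,\,P_{c_1}-P_{c_1}(m)\}^+,\qquad\psi=\min\{P_{c_2}(m)-P_{c_2},\,u\}^+
$$
satisfy $\int\phi\,d\omega>4\varepsilon X$ and $\int\psi\,d\omega>4\varepsilon Y$. Both integrals are finite, being values of $G$. Note that $\phi$ vanishes for $z\le m$ and $\psi$ vanishes for $z\ge m$.

The ratios $\int\min\{\phi,k\}/\int\phi$ and $\int\min\{\psi,k\}/\int\psi$ rise continuously from $0$ to $1$ as $k$ grows. Take the least $k$ at which one of them equals $\frac12$. The other is then at most $\frac12$. Also $k\le P_{c_2}(m)$, because $\psi\le P_{c_2}(m)$.

If the ratio for $\psi$ equals $\frac12$, let $m_1=P_{c_1}(m)+k$. Then
$$
G(g,n;c_1,m_1)\ge\int(\phi-k)^+d\omega>2\varepsilon X,\qquad G(c_1,m_1;f,n)\ge\int\min\{\psi,k\}\,d\omega>2\varepsilon Y.
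$$
If the ratio for $\phi$ equals $\frac12$, let $m_2=P_{c_2}(m)-k\ge0$. Then
$$
G(g,n;c_2,m_2)\ge\int\min\{\phi,k\}\,d\omega>2\varepsilon X,\qquad G(c_2,m_2;f,n)\ge\int(\psi-k)^+d\omega>2\varepsilon Y.
$$
Both cases contradict (b), which proves (c).

***Step 3: extract a cycle.*** Fix $\mathbf n$ with $\min_in_i\ge2n_0$, and fix any $r$. For each arm $i$, choose an instance $\nu^i$ and a *successor* $j\ne i$ attaining the maxima in $B_i^s(\mathbf n,r)$ and $d_i(\mathbf n;\nu^i)$. The successor map has a cycle, and from now on we consider only arms on this cycle.

For $i$ with successor $j$, put $g_i=\nu^i_i$ and $f_j=\nu^i_j$. This assigns two curves $g_i,f_i$ to each arm of the cycle. Let $x_i$ and $y_i$ be the distances from the rewards of arm $i$ in $r$ to $(g_i(h))_{h\le n_i}$ and $(f_i(h))_{h\le n_i}$, respectively.

The triangle inequality gives $x_i+y_i\ge D_{f_i,g_i}(n_i)$. So Steps 1 and 2 apply to each arm, and we write $X_i,Y_i,o_i,u_i,\mathrm{Ov}_i,\mathrm{Un}_i$ for the resulting objects. Since $\|r-\nu^i[\mathbf n]\|^2\ge x_i^2+y_j^2$,
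$$
B_i^s(\mathbf n,r)\le\frac{[o_i,u_j]}{X_iY_j}.\tag{9}
$$
It suffices to find one edge $(i,j)$ of the cycle on which the right side is at most $63\delta$.

***Step 4: choose the edge.*** Each $\mathrm{Un}_i$ is continuous and non-decreasing, with $\mathrm{Un}_i(0)=0$. Choose $i$ to minimize
$$
m=\inf\{m'\ge0:\mathrm{Un}_i(m')\ge5\delta Y_i\},
$$
and let $j$ be its successor. If $m=\infty$, then $\mathrm{Un}_j<5\delta Y_j$ everywhere. Monotone convergence gives $[o_i,u_j]\le\int u_j^+\,d\omega\le5\delta Y_j$, and we are done.

Otherwise, by the choice of $i$ and by (c),
$$
\mathrm{Un}_i(m)=5\delta Y_i,\qquad\mathrm{Un}_j(m)\le5\delta Y_j,\qquad\mathrm{Ov}_i(m)\le\delta X_i.\tag{10}
$$
Let $k=\frac18\min\{o_i(m),u_j(m)\}^+$, and let $I=(m-k,m+k)$. The function $\min\{o_i,u_j\}$ is $1$-Lipschitz, so it is at most $8k+|z-m|$. It is therefore at most $9k$ on $I$, and at most $9|z-m|$ outside $I$. Integrating separately to the right of $I$, to the left of $I$, and over $I$,
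$$
[o_i,u_j]\le9\big(\mathrm{Ov}_i(m)+\mathrm{Un}_j(m)+k\,\omega(I)\big).\tag{11}
$$

***Step 5: show that $k\,\omega(I)\le\delta X_iY_j$.*** We may assume $k>0$. Then $8k\le o_i(m)\le n_i$ and $8k\le u_j(m)\le m$. Moreover, $o_i\ge7k$ on $I$.

*Case 1: $Y_j\ge Y_i/2$.* Since $\mathrm{Un}_i(m)>0$ and $u_i$ is non-decreasing, we have $u_i(m)>0$. Hence $u_i\ge-k$ on $I$. Put $a=n_i-2k$, which lies in $[n_0,n_i]$. By (a),
$$
k\,\omega(I)\le[o_i-2k,\,u_i+2k]=G(g_i,a;f_i,a)\le2\varepsilon X_iY_i\le\delta X_iY_j .
$$

*Case 2: $Y_j<Y_i/2$.* Put $m'=m-2k\ge0$. If $m-z\ge4k$, then $m-z\le2(m'-z)$. If $0<m-z<4k$, then $u_j(z)\ge4k>m-z$. Splitting the integral $\mathrm{Un}_i(m)$ over these two ranges gives
$$
\mathrm{Un}_i(m)\le2\,\mathrm{Un}_i(m')+\mathrm{Un}_j(m).
$$
By (10), it follows that $\mathrm{Un}_i(m')\ge\frac52\delta(Y_i-Y_j)>\delta Y_i$. So (c) yields $\mathrm{Ov}_i(m')\le\delta X_i$. On $I$, both $o_i(z)$ and $z-m'$ are at least $k$. Therefore $k\,\omega(I)\le\mathrm{Ov}_i(m')\le\delta X_iY_j$.

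In both cases, (10) and (11) give $[o_i,u_j]\le9(1+5+1)\,\delta X_iY_j$. By (9), $W_s(\mathbf n)\le63\delta$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

### C.4 Proof of Theorem 3.1(i)

***Step 1: define the policy.*** Fix $\sigma<\tau<s<\sigma^*(\Theta)$. Let $\Theta_1\subseteq\Theta_2\subseteq\cdots$ be nonempty finite sets with union $\Theta$. If $\Theta$ is finite, take them all equal to $\Theta$. Let $C_\ell\ge1$ be the constant of Lemma 4.2 for $\Theta_\ell$, and write $W_s^{(\ell)}$ for $W_s$ computed with $\Theta_\ell$.

Since $\sigma^*(\Theta_\ell)\ge\sigma^*(\Theta)$, Lemma 4.3 provides integers $1\le b_1<b_2<\cdots$ such that
$$
C_\ell\,W_s^{(\ell)}(\mathbf n)\le2^{-\ell}\qquad\text{whenever }\min_in_i\ge b_\ell .
$$
The policy applies the LWD rule with $\Theta_\ell$ while $b_\ell\le\min_in_i<b_{\ell+1}$, and with $\Theta_1$ while $\min_in_i<b_1$. For finite $\Theta$ this is exactly Algorithm 1.

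***Step 2: all counts grow.*** Fix $b$. While $\min_in_i\le b$, only finitely many of the sets $\Theta_\ell$ are used, so Lemma 4.1 bounds all counts by a constant. Hence $\min_in_i>b$ after a deterministic number of steps.

In particular, $\min_in_i\ge b_\ell$ after some deterministic step $t_\ell$. By a later deterministic step $T_\ell$, every arm has more than $t_\ell$ pulls, and so has been pulled after step $t_\ell$.

***Step 3: bound the regret.*** Take $\ell$ large enough that $\mu\in\Theta_\ell^K$. For $k\ge\ell$, let $Z_k$ be the variable of Lemma 4.2 for $\Theta_k$. Fix $t\ge T_\ell$ and an arm $i$, and let $\mathbf n$ be the counts just before the last pull of $i$ up to time $t$.

Then $n_i=N_i(t)-1$, and $b_\ell\le n_j\le N_j(t)$ for all $j$. By (5) and Lemma 4.2, for $j\ne i$,
$$
G(\mu_i,N_i(t);\mu_j,N_j(t))\le d_i(\mathbf n;\mu)+\mu_j(b_\ell)\le\sum_{k\ge\ell}\frac{2^{-k}Z_k}{C_k}+\mu_j(b_\ell).
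$$
The right side does not depend on $t$. Lemma 2.1 now gives
$$
\mathbb E\Big[\sup_{t\ge T_\ell}\mathrm{Reg}(t)\Big]\le K^2\Big(2^{1-\ell}+\max_j\mu_j(b_\ell)\Big),
$$
which tends to $0$ as $\ell\to\infty$. ∎

## D Above the Critical Level

We prove Theorem 3.1(ii). Fix $s\in(\sigma^*(\Theta),\sigma)$. Because $s<\sigma$,
$$
\eta=\inf_{x\ge0}e^{x^2/2s^2}\,\Phi(-x/\sigma)>0 .
$$
Thus every $a>\varepsilon$ satisfies
$$
a\,\Phi\big(-s\rho_\varepsilon(a)/\sigma\big)\ge\eta\varepsilon.\tag{12}
$$
There are $f,g,c\in\Theta$ and $\varepsilon>0$ such that one of the two terms in (1) is below $s$ for infinitely many $n$. For each such $n$, we find a horizon $T\ge n$ at which every policy has expected regret at least $\eta\varepsilon/2$ on one of two fixed instances. We regard all rewards as drawn in advance.

***Case 1: the first term is below $s$.*** Let $m$ make the fraction smaller than $s$, and put $x=s\rho_\varepsilon(\mathrm{ov}(n,m))$ and $y=s\rho_\varepsilon(\mathrm{un}(n,m))$. Then $x+y>D_{f,g}(n)$. Take
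$$
\mu=(g,c,\dots,c),\qquad\mu'=(f,c,\dots,c),\qquad T=n+(K-1)m,\qquad\mathcal E=\{N_1(T)>n\}.
$$
On $\mathcal E$, some other arm has at most $m$ pulls. By Lemma 2.1, the regret under $\mu$ is then at least $\mathrm{ov}(n,m)$. On $\mathcal E^c$, some other arm has at least $m$ pulls, so the regret under $\mu'$ is at least $\mathrm{un}(n,m)$.

The event $\mathcal E$ depends on arm 1 only through its first $n$ rewards. So (3) applies with $d=D_{f,g}(n)$. By (12), one of the two expected regrets is at least $\eta\varepsilon$.

***Case 2: the second term is below $s$.*** Put $x=y=s\rho_\varepsilon(\mathrm{sw}(n))$, so that $x+y>\sqrt2\,D_{f,g}(n)$. By continuity, there is $\lambda>0$ with
$$
\sum_{h\le n}(\lambda-g(h))^+=\sum_{h>n}(f(h)-\lambda)^+=:H .
$$
The inequality $(a-b)^+\le(a-\lambda)^++(\lambda-b)^+$ gives $\mathrm{sw}(n)\le2H$. In particular $H>0$, so $p_f(\lambda)>n$. Take
$$
\mu=(g,f,f,\dots,f),\qquad\mu'=(f,g,f,\dots,f),\qquad T=p_g(\lambda)+(K-1)p_f(\lambda)>n .
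$$
In either instance $\nu\in\{\mu,\mu'\}$, exactly $T$ means exceed $\lambda$. Hence
$$
\mathrm{Reg}(T)=\sum_i\Big[\sum_{h\le N_i(T)}(\lambda-\nu_i(h))^++\sum_{h>N_i(T)}(\nu_i(h)-\lambda)^+\Big].
$$
Let $\mathcal E$ be the event that, within $T$ steps, arm 1 receives pull number $n+1$ while arm 2 has at most $n$ pulls. On $\mathcal E$, the regret under $\mu$ is at least $H$. On $\mathcal E^c$, either $N_1(T)\le n$ or $N_2(T)>n$, and in both cases the regret under $\mu'$ is at least $H$.

The event $\mathcal E$ depends on arms 1 and 2 only through their first $n$ rewards. So (3) applies with $d=\sqrt2\,D_{f,g}(n)$. By (12), one of the two expected regrets is at least $\eta\varepsilon/2$. ∎

## E Examples

We use two observations, both immediate from the definition of $G$.

*Observation 1.* We have $\mathrm{sw}(n)\le nf(n+1)$. With $\kappa=c(m+1)$,
$$
\mathrm{ov}(n,m)\le\sum_{h\le n}(\kappa-g(h))^+\le n\kappa,\qquad\mathrm{un}(n,m)\le\sum_{h>n}(f(h)-\kappa)^+ .
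$$

*Observation 2.* The second fraction in (1) is finite only if $g(n)<f(n+1)$. The first is finite only if $g(n)<\kappa<f(n+1)$. In particular, both are infinite when $f=g$.

### E.1 Proof of Corollary 5.1

Consider a finite fraction in (1). By the two observations, the stakes $\mathrm{sw}$ or $\mathrm{ov}$ appearing in it are at most $nf(1)$. If $\mathrm{ov}>\varepsilon$, then $\kappa>\varepsilon/n$, so $\mathrm{un}\le f(1)\,p_f(\varepsilon/n)$, which is bounded by a polynomial in $n$. Thus the denominator is $O(\sqrt{\ln n})$, uniformly in $m$. Since $D_{f,g}(n)/\sqrt{\ln n}\to\infty$, we get $\sigma_\varepsilon(n;f,g,c)\to\infty$. ∎

### E.2 Proof of Corollary 5.2

By Observation 2, only pairs $f=n^{-\alpha}$ and $g=n^{-\beta}$ with $\alpha<\beta$ matter. The possible values of $\alpha$ are exactly the elements of $E'$. For $c=f$, even $n$ and $m=3n$,
$$
\mathrm{ov}\ge\tfrac n2\big(f(4n)-g(\tfrac n2)\big),\qquad\mathrm{un}\ge\tfrac n2\big(f(\tfrac{3n}2)-f(\tfrac{5n}2)\big).\tag{13}
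$$
For large $n$, both bounds are at least $c_0n^{1-\alpha}$, with a constant $c_0>0$.

- **$\alpha<\frac12$.** Here $D_{f,g}(n)^2$ has order $n^{1-2\alpha}$. By the argument in E.1, the pair contributes $\infty$.
- **$\alpha=\frac12$.** Here $D_{f,g}(n)^2=\ln n+O(1)$. For any $c$, Observation 1 gives $\mathrm{un}\le\int_0^{\kappa^{-2}}(t^{-1/2}-\kappa)\,dt=1/\kappa$. So $\mathrm{ov}\cdot\mathrm{un}\le n$, and also $\mathrm{sw}\le\sqrt n$. By $(a+b)^2\le2(a^2+b^2)$, both denominators in (1) are at most $2\sqrt{\ln(n/\varepsilon^2)}$. The lower limit is therefore at least $\frac12$. The choice in (13) attains $\frac12$.
- **$\frac12<\alpha\le1$.** Here $D_{f,g}$ is bounded, and both stakes in (13) are eventually at least $c_0$. For $\varepsilon<c_0$, the lower limit is at most $\sup_nD_{f,g}(n)/(2\rho_\varepsilon(c_0))$. This tends to $0$ with $\varepsilon$.
- **$\alpha>1$.** Every finite fraction contains a stake that is at most $nf(n+1)\to0$. Both fractions are thus eventually infinite.

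Taking the infimum over pairs proves the corollary. ∎

### E.3 Example 5.1

All three curves have order $n^{-1/3}$, and $c$ differs from each of $f$ and $g$ by at least $g/4$. So $D_{c,f}(n)^2$ and $D_{c,g}(n)^2$ have order $n^{1/3}$. By the argument in E.1, these pairs contribute $\infty$, whichever curve is the competitor.

It remains to consider the pair $f\ge g$. By Observation 2, a finite fraction requires $8^k<n\le8^k+4^{k+1}$ for some $k$. On this block $f=2^{-k}$ and $g=2^{-k-1}$, and outside the blocks $f=g$. Each block adds $1$ to $D_{f,g}^2$, so $D_{f,g}(n)^2\in[k-1,k]$. Only pulls inside the block contribute to the stakes of a finite fraction, so these stakes are at most $2^{k+1}$.

At the midpoint of the block, $\mathrm{sw}(n)=2^k$. The second term of (1) therefore has lower limit
$$
\lim_{k\to\infty}\frac{\sqrt k}{\sqrt2\,\sqrt{2k\ln2}}=\frac1{2\sqrt{\ln2}} .
$$

The first term needs a competitor taking a value strictly between $2^{-k-1}$ and $2^{-k}$. Neither $f$ nor $g$ does, but $c$ equals $\frac34\,2^{-k}$ on $(8^{k-1},8^k]$. For $k\ge3$, taking $n$ at the midpoint and $m=4\cdot8^{k-1}$ gives $\mathrm{ov}=\mathrm{un}=2^{k-1}$. With $c$ present, the first term therefore has lower limit
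$$
\lim_{k\to\infty}\frac{\sqrt k}{2\sqrt{2k\ln2}}=\frac1{2\sqrt{2\ln2}} .
$$
This gives the stated values. ∎
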